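\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Km}{K_{\max}}

\title{\textbf{Tractable Hierarchical Imitation Learning\\ via Shared Termination}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical imitation learning, the learner sees the states and actions of an options policy, but not the times at which options terminate. We ask what this missing segmentation costs in computation. We answer for every fixed number $K$ of options, every way of tying their termination policies, and every failure probability $\zeta$ in the \emph{options with failure} framework of Zhang and Paschalidis. If terminations are observed, the expert can always be imitated in polynomial time. If they are hidden and $\zeta=0$, polynomial time suffices when at least $K-1$ options share a termination policy, and every other case is as hard as learning parity with noise. Failure moves the boundary in both directions: unless all options share a termination policy, any fixed $\zeta>0$ makes the complexity quasi-polynomial. The upper bounds need no initialization, identifiability, separation or mixing. The lower bounds are unconditional for statistical query learners, and they hold when only the high level policy is unknown.
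\end{abstract}

\section{Introduction}

An agent in the options framework \cite{sutton} follows one option until it terminates, and then lets a high level policy choose the next. \emph{Hierarchical Imitation Learning} (HIL) aims to reproduce such an agent from demonstrations. These usually record neither the options nor their terminations, so both are treated as latent variables and fitted by Expectation-Maximization (EM) or a gradient variant \cite{daniel,fox}.

Zhang and Paschalidis \cite{zp} proved a performance guarantee for this approach. They regard the absence of segmentation as the core difficulty of HIL. To obtain a mixing condition, they also let an option \emph{fail} with probability $\zeta$, in which case a uniformly random option replaces it. Their guarantee requires a contraction condition and a starting point near the true parameter.

Their work suggests a question. \emph{When does hiding the segmentation make imitation computationally harder, and is the failure mechanism harmless in this respect?} We show that the answer depends only on whether $\zeta$ is zero and on how many options share a termination policy. Such sharing is a natural modeling choice: it occurs, for example, when several options end at the same set of subgoals.

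\subsection{Related work}

Besides \cite{zp}, work on HIL includes online and adversarial variants of EM \cite{giammarino,jing}, and methods that receive hierarchical supervision \cite{le}. For behavior cloning in general, maximum likelihood is statistically efficient \cite{foster}. None of these results says when an unsegmented expert can be imitated in polynomial time.

An options policy generates a Hidden Markov Model (HMM). General HMMs encode noisy parities \cite{kmrrss,mossel}, and related lower bounds hold for prediction from short windows \cite{sharan}. Efficient algorithms use rank conditions \cite{mossel,hsu} or conditional queries \cite{kakade,liu}. Our lower bounds follow the parity approach. The obstacle is that a terminating option cannot influence the choice of its successor, so a hidden bit cannot simply be negated.

Options that never terminate or fail give a mixture model. Mixtures of a fixed number of product distributions are learnable in polynomial time \cite{fos,chen}, and so are mixtures of Markov chains under separation and mixing conditions \cite{kausik}. The works closest to our upper bounds are \cite{kwon23,kwon24,feng}. They control the total variation distance between mixtures through a few coordinates, and we borrow from \cite{kwon23,feng} the idea of eliminating one component at a time. In all three the latent variable stays constant along a trajectory. Here it switches, and the issue is which kinds of switching preserve such control.

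\subsection{Our contributions}

Let $\Km$ be the size of the largest class of options required to share a termination policy, and let $L$ be the size of the problem. We prove that imitation from segmented demonstrations always takes polynomial time, and that the unsegmented problem has the complexity shown in Table~\ref{table}. To our knowledge, no such classification was known.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
 & $\zeta=0$ & $0<\zeta<1$\\ \hline
$\Km=K$ & $L^{O(1)}$ & $L^{O(1)}$\\
$\Km=K-1$ & $L^{O(1)}$ & $L^{\Theta(\log L)}$\\
$\Km\le K-2$ & $\exp(L^{\Theta(1)})$ & $L^{\Theta(\log L)}$
\end{tabular}
\caption{Complexity of unsegmented HIL for fixed $K$ and $\zeta$. Upper bounds are running times. Lower bounds are for statistical query learners.}\label{table}
\end{table}

In particular, every expert with two standard options can be imitated in polynomial time, in any environment. Adding either a third option or the failure mechanism destroys this property. In the middle row we also determine the dependence on small $\zeta$: the exponent has order $\log L/\log(1/\zeta)$.

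\section{Problem settings}

\paragraph{Notation.} We write $[i:j]=\{i,\ldots,j\}$ and $y_{i:j}=(y_i,\ldots,y_j)$. If $f$ is a real function of several coordinates, its \emph{marginal} $f^I$ is obtained by summing out the coordinates outside $I$. The norm $\|\cdot\|_1$ is the sum of absolute values, $\tv$ is total variation distance, and $\one$ is the all-ones column.

\subsection{Definition of the hierarchical policy}

We use the tabular form of the model in \cite{zp}. The state space $\mathcal S$ and the action space $\mathcal A$ are finite, the options are $[1:K]$, and $\zeta\in[0,1)$. Starting from $(O_0,S_1)\sim\nu$, step $t$ proceeds as follows.
\begin{enumerate}
\item A termination indicator $B_t\in\{0,1\}$ is drawn from $\pi_b(\cdot|S_t,O_{t-1})$.
\item If $B_t=1$, then $O_t\sim\pi_{hi}(\cdot|S_t)$. If $B_t=0$, then $O_t$ is drawn uniformly with probability $\zeta$, and is set to $O_{t-1}$ otherwise.
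\item The action is $A_t\sim\pi_{lo}(\cdot|S_t,O_t)$, and the next state is $S_{t+1}\sim P(\cdot|S_t,A_t)$.
\end{enumerate}

A \emph{termination pattern} is a partition of $[1:K]$ into classes, and $\Km$ is the size of its largest class. An expert obeys the pattern if $\pi_b(\cdot|s,o)=\pi_b(\cdot|s,o')$ for all $s$ whenever $o$ and $o'$ lie in the same class. The partition into singletons imposes no restriction. Apart from the pattern, $\nu$, $P$ and the three policies are arbitrary and unknown.

\subsection{The imitation learning problem}

A demonstration of horizon $H\ge2$ is a sequence $Y_{1:H}$. It is \emph{unsegmented} if $Y_t=(A_{t-1},S_t)$ and \emph{segmented} if $Y_t=(A_{t-1},S_t,B_t)$, where $A_0$ is a fixed dummy action. The options are hidden in both cases. Let $\PP$ be the law of a demonstration, and let $m\le2|\mathcal S||\mathcal A|$ be the number of possible symbols $Y_t$.

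The learner receives independent demonstrations and numbers $\eps,q\in(0,1)$. It returns a policy, which may use private memory. With probability at least $1-q$, the law of $(S_{1:H},A_{1:H-1})$ under this policy must be within total variation distance $\eps$ of the expert's. The size of the problem is
\[
L=|\mathcal S|+|\mathcal A|+H+1/\eps .
\]
Complexity is the worst case over problems of size at most $L$, with $q=0.1$. Running time includes the time to execute the returned policy.

A \emph{Statistical Query} (SQ) learner \cite{kearns} sees no demonstrations. It submits $[-1,1]$-valued functions of a demonstration and receives their expectations, each with an adversarial error of at most $\tau$. Its \emph{cost} is the larger of $1/\tau$ and the number of queries.

\paragraph{On learning from a single trajectory.} In \cite{zp} the data form one long run. Our upper bounds also hold when the demonstrations are consecutive blocks of one run. In that case $\nu$ denotes the empirical distribution of the option-state pairs from which the blocks start. The run need not be stationary or ergodic.

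\section{A state-merging type algorithm}\label{sec:alg}

Algorithm~\ref{alg} merges histories that predict similar futures. This is a classical method for learning probabilistic automata \cite{ron}, and we claim no novelty for it. What is specific to options is which predictions have to be compared.

The algorithm builds a memory $Z_t=g_t(Z_{t-1},Y_t)$, where $Z_0$ is constant and a special value $\dagger$ collects rare histories. An \emph{atom} at time $t$ is an event $\{Z_{t-1}=z,Y_t=y\}$ with $z\ne\dagger$. Given an integer $d\ge1$, its \emph{signature} is the list of conditional laws of $(Y_i)_{i\in I}$ given the atom, over all $I\subseteq[t+1:H]$ with $|I|\le d$. The distance between two signatures is the maximum over $I$ of the $\ell_1$ distances. Given a second parameter $\Gamma\ge1$, set
\begin{equation}\label{eq:param}
\delta=\frac{\eps}{72H^2\Gamma},\qquad R=m^2\lceil1+1/\delta\rceil^K,\qquad \alpha=\frac{\eps}{48H^3R}.
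\end{equation}
Probabilities are estimated by empirical frequencies, or by SQ answers clipped to $[0,1]$. Conditional probabilities are estimated by ratios.

\begin{algorithm}[ht]
\caption{State merging for hierarchical imitation learning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Demonstrations; $K$, $d$, $\Gamma$, $\eps$.
\FOR{$t=1,\ldots,H$}
\STATE Estimate the probability $\hat p_t(z,y)$ of each atom. Call the atom \emph{heavy} if $\hat p_t(z,y)\ge\alpha$.
\STATE Estimate the signatures of the heavy atoms.
\STATE For each $y$, choose a maximal set of heavy atoms with symbol $y$ whose estimated signatures are pairwise more than $4\delta$ apart. Call them \emph{centers}. Abort if there are more than $R/m$ centers in total.
\STATE Let $g_t$ send each heavy atom to a center with the same symbol at estimated distance at most $4\delta$. Let it send every other pair $(z,y)$ to $\dagger$.
\STATE Set $\hat G_t(y|z)\propto\hat p_t(z,y)$, with $\hat G_t(\cdot|\dagger)$ arbitrary.
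\ENDFOR
\end{algorithmic}
\end{algorithm}

The returned policy maintains $Z_t$ and draws $A_t$ from the action marginal of $\hat G_{t+1}(\cdot|Z_t)$. In the segmented case it also draws a private $B_t$ from $\hat G_t(\cdot|Z_{t-1})$ conditioned on $(A_{t-1},S_t)$. Undefined conditional laws are chosen arbitrarily.

\section{Performance guarantee}

We proceed in three steps. We identify the experts for which signatures control the whole future, show that such experts can be imitated, and then prove that the remaining cases are hard.

For a symbol $y$, a length $h\le H$ and a \emph{signed} row vector $v\in\mathbb R^K$, define
\[
p_h(y_{1:h})=\sum_{o}v_o\Pr(Y_{t+1:t+h}=y_{1:h}\mid Y_t=y,O_t=o),
\]
where the probabilities are those of the process started from $(y,o)$. Call the expert \emph{$(d,\Gamma,\eta)$-observable} if, for all $y$, $h$ and $v$,
\[
\|p_h\|_1\le\Gamma\max_{I\subseteq[1:h],\,|I|\le d}\|p_h^I\|_1+\eta\|v\|_1 .
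\]
Unlike observability in the sense of \cite{golowich}, this condition does not ask that options be distinguishable. It asks that any difference visible in the whole future be visible at $d$ times, which need not be adjacent.

\begin{theorem}[Observability]\label{thm:obs} The following hold in every environment.
\begin{enumerate}
\item The expert is $(2K,(3H)^{K+2},0)$-observable if the demonstrations are segmented, or if $\Km=K$, or if $\Km=K-1$ and $\zeta=0$.
\item In the unsegmented case with $\zeta>0$, it is $(d,d^2,(1-\zeta/K)^d)$-observable for every $d\ge1$.
\item In the unsegmented case with $\Km=K-1$ and $0<\zeta\le1/8$, it is
\[
\big(2(K+j),\ (3H)^{K+j+1},\ (3H)^K\zeta^{j/2}\big)\text{-observable for every integer } j\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
From each option transition matrix we subtract a reset that ignores the current option. In Part 1, what remains may have negative entries, but it is triangular with a nonnegative diagonal. All paths into a given symbol then carry the same sign in their leading coordinate. Subtracting from each incoming flow a suitable share of the total flow removes that coordinate, at the price of observing two more times. We repeat until no coordinate is left. In Part 3 one diagonal entry can be as low as $-\zeta$, so each round shrinks the first coordinate instead of removing it.
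\end{proof}

The full proof is in Appendix~\ref{app:obs}. The next result is proved in Appendix~\ref{app:alg}.

\begin{theorem}[Performance guarantee for Algorithm~\ref{alg}]\label{thm:alg}
Suppose the expert is $(d,\Gamma,\eta)$-observable with $\eta\le\eps/(12H^2)$. Then Algorithm~\ref{alg} solves the imitation problem, and its sample size, running time and SQ cost are at most
\[
(Hm)^{O(d)}(H\Gamma/\eps)^{O(K)}\log(2/q).
\]
In the cases of Theorem~\ref{thm:obs}.1, this is $(|\mathcal S||\mathcal A|/\eps)^{O(K)}H^{O(K^2)}\log(2/q)$.
\end{theorem}

Lower bounds against all algorithms need a complexity assumption. For $\sigma,x\in\{0,1\}^k$, let $\chi_\sigma(x)=(-1)^{\langle\sigma,x\rangle}$. In \emph{Learning Parity with Noise} (LPN), one receives independent pairs $(x,\ell)$, where $x$ is uniform, $\ell\in\{\pm1\}$ and $\E[\ell|x]=\chi_\sigma(x)/2$.

\begin{assumption}[Hardness of LPN]\label{as:lpn}
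No algorithm recovers every $\sigma\in\{0,1\}^k$ with probability $2/3$ in time $2^{O(\sqrt k)}$.
\end{assumption}

\paragraph{On the assumption.} Hardness at this level is used in cryptography \cite{yu}. The best known running time is $2^{O(k/\log k)}$ \cite{bkw}. Only Part 2 of the following theorem uses the assumption.

\begin{theorem}[Classification]\label{thm:main}
Fix $K$ and a termination pattern, and let $\zeta$ be rational.
\begin{enumerate}
\item (All patterns) For fixed $\zeta$, the segmented problem is solvable in polynomial time, and the unsegmented problem has the complexity in Table~\ref{table}. The upper bounds hold for both running time and SQ cost. The lower bounds hold for every SQ learner.
\item (All algorithms) Under Assumption~\ref{as:lpn}, the unsegmented problem is solvable in polynomial time if and only if $\Km=K$, or $\Km=K-1$ and $\zeta=0$.
\item (The price of failure) Let $\Km=K-1$. For $L^{-1/8}\le\zeta\le1/8$ and large $L$, the unsegmented problem has complexity
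\[
L^{\Theta(\log L/\log(1/\zeta))}
\]
in the sense of Part 1, with constants depending only on $K$. For $\zeta\le L^{-1/8}$ it is solvable in polynomial time.
\end{enumerate}
All the lower bounds hold with two actions, and when everything except $\pi_{hi}$ is known.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Three constructions negate a hidden bit without revealing it. The first parks one option in a spare class. The second has no spare class, and instead repeats a rare exchange until an action announces that it has happened. The third uses failure itself.

Two consequences are worth noting. First, a known library of options does not make unsegmented HIL easy, whereas termination times do, even without option labels. Second, the E-step of tabular EM averages bounded functions of the demonstrations. In the hard cells, therefore, no polynomial-cost SQ initialization can yield a worst-case guarantee for polynomially many EM steps that tolerates inverse-polynomial errors in those averages.

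Our upper bounds have two limitations. The output is a finite-memory policy, not an options policy, and the exponent grows with $K$.

\section{Illustrative example}

Two options already show the effect of failure. At a given state, let $c_1,c_2$ be their continuation probabilities, and let $\pi_1$ be the probability that the high level policy picks option 1. Passing through this state multiplies the difference between two distributions over options by
\[
(1-\pi_1)c_1+\pi_1c_2-\zeta\,\frac{c_1+c_2}{2}.
\]
For $\zeta=0$ this factor is nonnegative. The expert can keep or forget its bit of memory, but cannot negate it.

Now let $\zeta>0$, $c_1=0$ and $c_2=1$. The factor is $+\zeta/2$ when $\pi_1=\zeta$, and $-\zeta/2$ when $\pi_1=0$. In the latter case option 1 always hands over to option 2, while option 2 sometimes fails into option 1. A sequence of $j$ such states multiplies $j$ unknown signs, with a signal of size $(\zeta/2)^j$. The signal stays inverse-polynomial until $j$ has order $\log L/\log(1/\zeta)$, which is the exponent in Theorem~\ref{thm:main}.3.

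\section{Conclusions}

For a fixed number of options, we have determined which termination patterns make the missing segmentation computationally costly. The failure mechanism lowers the hardest cases to quasi-polynomial complexity, and raises the case of two options to the same level. It remains open whether the polynomial cases admit an efficient learner that returns an options policy, and whether the exponent $O(K^2)$ can be reduced.

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization.} Appendix~\ref{app:obs} proves the observability bounds. Appendix~\ref{app:alg} analyzes Algorithm~\ref{alg}. Appendix~\ref{app:lower} builds the hard instances and completes the classification.

\section{Proof of Theorem~\ref{thm:obs}}\label{app:obs}

\subsection{Splitting off the resets}

Let the symbol $y$ have state component $s$, and let $y'=(a,s')$ or $y'=(a,s',b)$. Let $D(y,y')$ be the diagonal matrix whose $o$-th entry is $\pi_{lo}(a|s,o)P(s'|s,a)$, multiplied by $\pi_b(b|s',o)$ in the segmented case. Then $\sum_{y'}D(y,y')=\mathrm{Id}$. Let $T(y')$ be the stochastic matrix giving the law of $O_{t+1}$ given $O_t$ and $Y_{t+1}=y'$.

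Along a path with $y_0=y$, write $D_t=D(y_{t-1},y_t)$ and $M_t=D_tT(y_t)$. Then $p_h=vM_1\cdots M_h\one$, and $p_t$ is the marginal of $p_h$ on $[1:t]$.

\begin{lemma}[Splitting]\label{lem:split}
One can write $T(y')=N(y')+\one r(y')$, where $r(y')$ is a nonnegative row of sum at most one, in each of the following ways.
\begin{enumerate}
\item[(a)] Suppose the demonstrations are segmented or $\Km\ge K-1$. After a fixed relabeling of the options, $N=\Lambda+J$ with the following properties. The matrix $\Lambda$ is diagonal, with $\Lambda_{11}\in[-\zeta,1]$ and the other diagonal entries in $[0,1]$. The matrix $J$ is supported on the entries $(1,o)$ with $o\ge2$, and $\sum_o|J_{1o}|\le2$. In the cases of Theorem~\ref{thm:obs}.1, $\Lambda_{11}\ge0$.
\item[(b)] In the unsegmented case, $N$ can be chosen nonnegative with row sums at most $1-\zeta/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
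Let $\pi$ be the row $\pi_{hi}(\cdot|s')$ and $\mathbf u$ the uniform row. In the segmented case, take $(N,r)=(0,\pi)$ if $b=1$, and $(N,r)=((1-\zeta)\mathrm{Id},\zeta\mathbf u)$ if $b=0$.

In the unsegmented case, let $\mathbf c$ be the column with entries $c_o=\pi_b(0|s',o)$. Then
\[
T=(1-\zeta)\,\mathrm{diag}(\mathbf c)+\zeta\,\mathbf c\,\mathbf u+(\one-\mathbf c)\pi .
\]
For (a), label the options so that $c_2=\cdots=c_K=c$ at every state, with $c=c_1$ if $K=1$. Take $r=\zeta c\,\mathbf u+(1-c)\pi$. With $e_1$ the first unit row,
\[
N=(1-\zeta)\,\mathrm{diag}(\mathbf c)+(c-c_1)\,e_1^\top(\pi-\zeta\mathbf u).
\]
This matrix has the stated form, and
\[
\Lambda_{11}=\big[(1-\pi_1)c_1+\pi_1c\big]-\zeta\big[(1-1/K)c_1+c/K\big].
\]
Both brackets lie in $[0,1]$, and they coincide when $c=c_1$. This proves (a).

For (b), let $r$ be the entrywise minimum of $\zeta\mathbf u$ and $\pi$. Row $o$ of $T$ is at least $c_or+(1-c_o)r=r$. Some entry of $\pi$ is at least $1/K$, so $\|r\|_1\ge\zeta/K$.
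\end{proof}

For either splitting, put $W_t=D_tN(y_t)$, $r_t=r(y_t)$ and
\[
\tilde p_t(y_{1:t})=vW_1\cdots W_{t-1}D_t\one .
\]
We have $M_t=W_t+D_t\one r_t$ and $M_t\one=D_t\one$. Expand a product of the $M_t$ according to the first factor of the form $D_t\one r_t$, and then according to the last. For $l<h$ and $t\le h$, this gives
\begin{align}
p_h&=\sum_{t=1}^{l}\tilde p_t\cdot(r_tM_{t+1}\cdots M_h\one)+vW_1\cdots W_lM_{l+1}\cdots M_h\one,\label{eq:first}\\
p_t&=\tilde p_t+\sum_{i=1}^{t-1}p_i\cdot(r_iW_{i+1}\cdots W_{t-1}D_t\one).\label{eq:last}
\end{align}

Under splitting (a), every row $w$, symbol $y_i$ and pair $i<t$ satisfy
\begin{equation}\label{eq:mass}
\sum_{y_{i+1:t}}|wW_{i+1}\cdots W_{t-1}D_t\one|\le2(t-i)\|w\|_1 .
\end{equation}
To see this, expand each $N$ as $\Lambda+J$. Terms with two factors $J$ vanish. Since $\sum_{y'}\|wD(y,y')\|_1=\|w\|_1$, the term without $J$ contributes at most $\|w\|_1$. Each of the $t-i-1$ terms with one $J$ contributes at most $2\|w\|_1$.

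\subsection{Triangular products}

Fix $h\ge1$ and real $K\times K$ matrices $V_t(x,x')$, indexed by $t\in[1:h]$ and pairs of symbols. For $i\in[0:h]$, a symbol $y$ and a row $w$, define
\[
f_{i,y,w}(y_{i:h})=1[y_i=y]\;wV_{i+1}(y_i,y_{i+1})\cdots V_h(y_{h-1},y_h)\one .
\]
For a function $f$ of $y_{i:h}$, define the seminorms
\[
\|f\|_{(j)}=\sum_{E\subseteq[i+1:h],\ |E|\le j}2^{|E|}\,\|f^{I(E)}\|_1,\qquad I(E)=\{h\}\cup\bigcup_{t\in E}\{t-1,t\},
\]
with $\|f\|_{(-1)}=0$. Each $I(E)$ has at most $2j+1$ elements, and the weights $2^{|E|}$ sum to at most $(2h+1)^j$.

Given $f=f_{i,y,w}$, define the \emph{flows} by $\Delta_i(x)=1[x=y]\,w$ and, for $t>i$,
\[
\phi_t(x,x')=\Delta_{t-1}(x)V_t(x,x'),\qquad \Delta_t(x')=\sum_x\phi_t(x,x').
\]

\begin{lemma}[Peeling]\label{lem:peel}
Choose any numbers $\lambda_t(x,x')\ge0$ with $\sum_x\lambda_t(x,x')\le1$. For $e=(t,x,x')$ with $t>i$, let
\[
\psi_e=\phi_t(x,x')-\lambda_t(x,x')\Delta_t(x'),\qquad f_e=f_{t,x',\psi_e}.
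\]
Then for every $j\ge0$,
\[
\|f\|_1-\|f\|_{(j)}\le\sum_e\big(\|f_e\|_1-\|f_e\|_{(j-1)}\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\sum_x\|f_{t,x,\Delta_t(x)}\|_1$, so that $\Phi_i=\|f\|_1$ and $\Phi_h=\|f^{\{h\}}\|_1$. By linearity in the row vector and the constraint on $\lambda_t$,
\[
\Phi_{t-1}=\sum_{x,x'}\|f_{t,x',\phi_t(x,x')}\|_1\le\Phi_t+\sum_{x,x'}\|f_{(t,x,x')}\|_1 .
\]
Summing over $t$ gives $\|f\|_1\le\|f^{\{h\}}\|_1+\sum_e\|f_e\|_1$.

Next fix $t>i$ and $E\subseteq[t+1:h]$. The definition of the flows gives
\[
\sum_{x,x'}\big\|f^{I(E)}_{t,x',\phi_t(x,x')}\big\|_1=\|f^{I(E)\cup\{t-1,t\}}\|_1,\qquad
\sum_{x'}\big\|f^{I(E)}_{t,x',\Delta_t(x')}\big\|_1=\|f^{I(E)\cup\{t\}}\|_1 .
\]
Marginalization does not increase the $\ell_1$ norm. Hence
\[
\sum_{x,x'}\big\|f_{(t,x,x')}^{I(E)}\big\|_1\le2\|f^{I(E\cup\{t\})}\|_1 .
\]
Multiply by $2^{|E|}$ and sum over $t$ and $|E|\le j-1$. Each nonempty set of size at most $j$ occurs exactly once as $E\cup\{t\}$, with $t$ its least element. Thus $\sum_e\|f_e\|_{(j-1)}\le\|f\|_{(j)}-\|f^{\{h\}}\|_1$. Adding this to the first bound proves the lemma.
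\end{proof}

\begin{lemma}[Nonnegative diagonals]\label{lem:tri}
Let every $V_t(x,x')$ be upper triangular, with its last $l$ diagonal entries nonnegative. If $w$ vanishes outside the last $l$ coordinates, then $\|f_{i,y,w}\|_1\le\|f_{i,y,w}\|_{(l-1)}$.
\end{lemma}

\begin{proof}
We use induction on $l$, for all $i,y,w$ at once. For $l=0$ both sides vanish. For $l\ge1$, put $o=K-l+1$. Replacing $w$ by $-w$ if necessary, assume $w_o\ge0$. By triangularity, every flow vanishes before coordinate $o$ and is nonnegative at coordinate $o$. Choose
\[
\lambda_t(x,x')=\phi_t(x,x')_o\big/\Delta_t(x')_o ,
\]
with $0/0=0$. This choice is admissible, and every $\psi_e$ vanishes outside the last $l-1$ coordinates. Apply Lemma~\ref{lem:peel} with $j=l-1$. By the induction hypothesis, each term on its right side is nonpositive.
\end{proof}

\begin{lemma}[One slightly negative entry]\label{lem:neg}
Let $K\ge2$ and $0<\zeta\le1/8$. With splitting (a), take $V_t(x,x')=D(x,x')N(x')$ for $t<h$, and $V_h=D$. Then for all $j\ge0$ and all $i,y,w$,
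\[
\|f_{i,y,w}\|_1\le\|f_{i,y,w}\|_{(K-2+j)}+2(2h+1)^{K-1}\zeta^{j/2}|w_1| .
\]
\end{lemma}

\begin{proof}
For $j=0$, apply Lemma~\ref{lem:tri} to $w-w_1e_1$ with $l=K-1$. The triangle inequality leaves the error $|w_1|(\|f_{i,y,e_1}\|_1+\|f_{i,y,e_1}\|_{(K-2)})$. By \eqref{eq:mass}, $\|f_{i,y,e_1}\|_1\le2h$, so this error is at most $2(2h+1)^{K-1}|w_1|$.

By Lemma~\ref{lem:peel}, the induction step follows if we can choose the $\lambda_t$ so that
\begin{equation}\label{eq:shrink}
\sum_e|(\psi_e)_1|\le\sqrt\zeta\,|w_1| .
\end{equation}
Assume $w_1\ge0$. In the rest of the proof, $\phi_t$, $\Delta_t$ and $\psi_e$ denote first coordinates, and superscripts $\pm$ denote positive and negative parts.

For each $(t,x')$, let $U^\pm_t(x')=\sum_x\phi_t(x,x')^\pm$. Take $\lambda_t=\phi_t^+/U_t^+$ if $U_t^+\ge U_t^-$, and $\lambda_t=\phi_t^-/U_t^-$ otherwise. Since $\Delta_t=U_t^+-U_t^-$,
\begin{equation}\label{eq:cancel}
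\sum_x|\psi_{(t,x,x')}|=2\min\{U_t^+(x'),U_t^-(x')\}=2\big(U_t^-(x')-\Delta_t(x')^-\big).
\end{equation}
Define
\[
a_t=\sum_x|\Delta_t(x)|,\qquad n_t=\sum_x\Delta_t(x)^-,\qquad
\omega_t=\sum_{x,x':\,V_t(x,x')_{11}<0}|\Delta_{t-1}(x)|\,D(x,x')_{11}.
\]
We have $-\zeta D_{11}\le(V_t)_{11}\le D_{11}$ and $\sum_{x'}D(x,x')_{11}=1$. Therefore
\[
a_t\le a_{t-1}-(1-\zeta)\omega_t,\qquad \sum_{x'}U_t^-(x')\le n_{t-1}+\zeta\omega_t .
\]
The first inequality gives $\sum_t\omega_t\le w_1/(1-\zeta)$. Combine the second with \eqref{eq:cancel}, and use $n_i=0$:
\[
\sum_e|\psi_e|\le2\sum_{t>i}(n_{t-1}-n_t+\zeta\omega_t)\le\frac{2\zeta}{1-\zeta}\,w_1 .
\]
For $\zeta\le1/8$ this implies \eqref{eq:shrink}.
\end{proof}

\subsection{Completing the proof}

Let $\mu=\max_{|I|\le d}\|p_h^I\|_1$, with $d$ as in the part being proved.

\medskip\noindent\emph{Parts 1 and 3.} Use splitting (a). In \eqref{eq:first}, each factor $r_tM_{t+1}\cdots M_h\one$ is nonnegative and sums to at most one over $y_{t+1:h}$. Taking $l=h-1$ gives
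\begin{equation}\label{eq:sum}
\|p_h\|_1\le\sum_{t=1}^h\|\tilde p_t\|_1 .
\end{equation}

Let $t\in I\subseteq[1:t]$ with $|I|\le d$, and consider the $i$-th summand in \eqref{eq:last}. Its first factor depends only on $y_{1:i}$, and its second only on $y_{i:t}$. By \eqref{eq:mass}, its marginal on $I\cup\{i\}$ has norm at most
\[
2H\,\big\|p_i^{(I\cap[1:i])\cup\{i\}}\big\|_1\le2H\mu .
\]
The last index set has at most $d$ elements because it omits $t$. The same bound holds for the marginal on $I$, so
\begin{equation}\label{eq:marg}
\|\tilde p_t^I\|_1\le\mu+2H(t-1)\mu\le2H^2\mu .
\end{equation}

The function $\tilde p_t$ has the form $f_{0,y,v}$ with horizon $t$, for the matrices in Lemma~\ref{lem:neg}. Coordinate $0$ is fixed, so it can be dropped from every index set. In Part 1 all diagonals are nonnegative. Lemma~\ref{lem:tri} with $l=K$, together with \eqref{eq:marg}, gives
\[
\|\tilde p_t\|_1\le2H^2(2H+1)^{K-1}\mu .
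\]
In Part 3, Lemma~\ref{lem:neg} and \eqref{eq:marg} give
\[
\|\tilde p_t\|_1\le2H^2(2H+1)^{K-2+j}\mu+2(2H+1)^{K-1}\zeta^{j/2}\|v\|_1 .
\]
Substituting into \eqref{eq:sum} proves both parts.

\medskip\noindent\emph{Part 2.} The claim is trivial for $h\le d$. Otherwise use splitting (b). Since $N$ is substochastic, \eqref{eq:last} gives $\|\tilde p_t\|_1\le\sum_{i\le t}\|p_i\|_1\le t\mu$ for $t\le d$. Now take $l=d$ in \eqref{eq:first}. The sum has norm at most $d^2\mu$, and the last term has norm at most $(1-\zeta/K)^d\|v\|_1$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Put $\tau=\delta\alpha/(4m^d)$. In Steps 1 to 3, assume that every requested probability is estimated to within $\tau$.

\medskip\noindent 1. (Size of the memory)

\noindent Each estimated signature has error at most $(m^d+1)\tau/\alpha\le\delta$. The true signatures of centers with the same symbol are therefore more than $2\delta$ apart.

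The process $(Y_t,O_t)$ is Markov. So for fixed $t$ and $y$, a true signature is a linear function of the conditional law of $O_t$ given the atom. These signatures lie in the unit ball of a normed space of dimension at most $K$. Comparing volumes leaves at most $(1+1/\delta)^K$ centers for each $y$. Hence the algorithm does not abort, and there are at most $R$ atoms at each time.

An atom that is not heavy has probability at most $2\alpha$. Thus $\PP(Z_t=\dagger)\le2HR\alpha$ for all $t$.

\medskip\noindent 2. (Error of the model)

\noindent Let $G_t(y|z)=\PP(Y_t=y|Z_{t-1}=z)$. Let $Q$ and $\hat Q$ be the laws of $Y_{1:H}$ generated by the maps $g_t$ with the kernels $G_t$ and $\hat G_t$, respectively. By induction on $t$, the pair $(Z_{t-1},Y_t)$ has the same law under $Q$ as under $\PP$.

Let $Q_t$ draw $Y_{1:t}$ from $Q$ and the remaining symbols from $\PP(\cdot|Z_t)$. Then $Q_0=\PP$ and $Q_H=Q$. The law $Q_{t-1}$ also draws $Y_{1:t}$ from $Q$, but continues with $\PP(\cdot|Z_{t-1},Y_t)$. Hence
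\[
\tv(Q_{t-1},Q_t)=\E_\PP\,\tv\big(\PP(Y_{t+1:H}\in\cdot\,|Z_{t-1},Y_t),\ \PP(Y_{t+1:H}\in\cdot\,|Z_t)\big).
\]
Two atoms sent to the same center have true signatures within $10\delta$. Apply observability to the difference of their conditional laws of $O_t$. This shows that their future laws are within total variation distance $5\Gamma\delta+\eta$. Conditioning on $Z_t\neq\dagger$ averages over such atoms, so
\[
\tv(\PP,Q)\le H(5\Gamma\delta+\eta+2HR\alpha).
\]

Every memory value $z\ne\dagger$ has probability at least $\alpha-\tau$. So $\sum_y\hat p_t(z,y)\ge\alpha/2$, and $\|\hat G_t(\cdot|z)-G_t(\cdot|z)\|_1\le4m\tau/\alpha\le\delta$. Coupling step by step gives $\tv(Q,\hat Q)\le H(\delta+2HR\alpha)$. By \eqref{eq:param},
\[
\tv(\PP,\hat Q)\le H(6\Gamma\delta+\eta+4HR\alpha)\le\frac{\eps}{4H}.
\]

\medskip\noindent 3. (Error of the policy)

\noindent List the components of $Y_{1:H}$ in chronological order. Given the earlier components, each state has the same conditional law under the returned policy as under $\PP$. The policy draws at most $2H$ other components, each from a version of its conditional law under $\hat Q$. For such a component $X$ with past $X'$, the triangle inequality gives
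\[
\E_\PP\,\tv\big(\PP(X\in\cdot\,|X'),\hat Q(X\in\cdot\,|X')\big)\le2\,\tv(\PP,\hat Q).
\]
Coupling step by step bounds the imitation error by $4H\,\tv(\PP,\hat Q)\le\eps$.

\medskip\noindent 4. (Estimation)

\noindent The algorithm requests at most $2HR(Hm+1)^d$ probabilities, which proves the SQ bound. Number the centers consecutively at each time. Every requested event is then specified by the tables $g_t$, a time, an atom and the values of at most $d$ symbols. It belongs to a fixed family $\mathcal E$ with
\[
|\mathcal E|\le(R+1)^{HR}\,HR\,(Hm+1)^d .
\]
Take $n=\lceil2\tau^{-2}\log(2|\mathcal E|/q)\rceil$ demonstrations. By Hoeffding's inequality and a union bound, all events in $\mathcal E$ are estimated to within $\tau$ with probability at least $1-q$.

For blocks of a single run, condition each block on the run up to its starting option-state pair. For any fixed event, these conditional probabilities average to its probability under the empirical initial law $\nu$. Azuma's inequality then gives the same conclusion.

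The running time is $n$ times a polynomial in $H$, $R$ and $(Hm)^d$. Substituting \eqref{eq:param} gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:lower}

\subsection{Reduction from parities}

Each construction below is a family of experts indexed by $\sigma\in\{0,1\}^k$. They have actions $\{\pm1\}$ and differ only in $\pi_{hi}$. At the start state every option terminates, so $O_0$ is irrelevant. The environment then displays a uniform string $x\in\{0,1\}^k$ piece by piece. The pieces do not depend on the actions, so we may regard $x$ as drawn in advance.

After all of $x$ has been displayed, the agent acts once at a \emph{readout} state and moves to an absorbing state. Unless stated otherwise, options do not terminate and play $+1$.

We say that the family has \emph{bias} $\beta\in(0,1/2]$ if the following hold.
\begin{itemize}
\item A demonstration is a known, efficiently computable function of $(x,\xi,\ell)$. Here $\xi$ is independent of $x$ and has a known, efficiently samplable law.
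\item The variable $\ell$ is the readout action, and $\E[\ell|x,\xi]=\beta\chi_\sigma(x)$.
\item The readout occurs before time $H$ on an event determined by $\xi$, of probability at least $1/2$.
\end{itemize}

\begin{lemma}[Reduction]\label{lem:red}
Consider a family with bias $\beta$, and let $\eps=\beta^2/32$. Every SQ learner for the family has cost $\Omega(2^{k/3})$. A learner with running time $t$ solves LPN in dimension $k$ in time polynomial in $t$, $k$ and $L$.
\end{lemma}

\begin{proof}
For any policy, let $F(x)$ be its expected readout action given $x$, counted as zero if there is no readout before time $H$. For the expert, $F=\beta'\chi_\sigma$ with $\beta'\in[\beta/2,\beta]$.

A trajectory that contains the readout determines $x$. So the readout action times the sign of $F(x)-\beta'\chi_\sigma(x)$ is a $[-1,1]$-valued function of the trajectory. An $\eps$-accurate policy therefore has $\E|F-\beta'\chi_\sigma|\le2\eps$. If $x^{(i)}$ is $x$ with bit $i$ flipped, then
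\[
\big|\E[F(x)F(x^{(i)})]-\beta'^2(-1)^{\sigma_i}\big|\le4\eps=\beta^2/8 .
\]
Since $\beta'^2\ge\beta^2/4$, the policy determines $\sigma$. Moreover, $O(k\beta^{-4}\log(2k))$ simulations of the policy recover $\sigma$ with probability $0.9$.

To turn an LPN sample into a demonstration, keep its label with probability $2\beta$ and otherwise replace it by a fair sign. Then draw $\xi$. This proves the second claim.

The first claim follows from the standard Fourier argument \cite{bfjkmr}. Whenever the tolerance allows, answer a query $\varphi$ as if $\ell$ were a fair sign. The error of this answer is $\beta|\hat g(\sigma)|$, where
\[
g(x)=\tfrac12\E_\xi[\varphi(x,\xi,1)-\varphi(x,\xi,-1)],\qquad \hat g(\sigma)=\E[g\chi_\sigma].
\]
By Parseval's identity, the error exceeds $\tau$ for at most $1/(4\tau^2)$ values of $\sigma$. Fix the random seed of a learner of cost $C$. It sees the same answers for all but $C^3/4$ values of $\sigma$, and the resulting policy is accurate for at most one value. Its success probability for uniform $\sigma$ is thus at most $(C^3/4+1)2^{-k}$.
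\end{proof}

\subsection{Three classes without failure}\label{app:three}

Let $\zeta=0$, and let options $1,2,3$ lie in different classes. The start state selects option 1. For each $i\in[1:k]$, the environment draws $x_i$ and passes through the states $(i,x_i,a)$ for $a=1,2,3$. At the $a$-th of these, the class of option $a$ terminates surely. The high level policy selects, in order,
\[
3,1,2\quad\text{if }\sigma_ix_i=1,\qquad\qquad 3,2,1\quad\text{if }\sigma_ix_i=0 .
\]
The first sequence exchanges options 1 and 2, and the second fixes both. This is the familiar exchange through a spare position, as in the factorization of maps into idempotents \cite{howie}.

At the readout, option 1 plays $+1$ with probability $3/4$, and the other options with probability $1/4$. With $H=3k+3$ and no auxiliary randomness, the family has bias $1/2$ and size $O(k)$.

\subsection{Two large classes without failure}\label{app:two}

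Let $\zeta=0$, and let the classes be $\mathcal U\supseteq\{u_0,u_1\}$ and $\mathcal V\supseteq\{v_0,v_1\}$. The hidden bit is the class of the current option. Moving one class into the other would erase it, so we move each class only with a small probability $\lambda$. A collision then has probability $\lambda^2$ per attempt, while about $1/\lambda$ attempts suffice. The same scaling underlies interaction-free measurement \cite{kwiat}.

Let $\lambda=1/(4k)$ and $\lambda'=\lambda/(1+\lambda)$. The start state selects $u_0$. For each $i$, the environment draws $x_i$ and enters the first of four states labeled by $(i,x_i)$.
\begin{center}
\begin{tabular}{c|l|l|l}
State & Termination & $\pi_{hi}$ if $\sigma_ix_i=1$ & $\pi_{hi}$ if $\sigma_ix_i=0$\\ \hline
1 & $\mathcal U$ with probability $\lambda$ & $v_1$ & $u_1$\\
2 & $\mathcal V$ with probability $\lambda$ & $u_1$ & $v_1$\\
3 & $\mathcal V$ surely & $v_0$ & $u_0$ w.p.\ $\lambda$, else $v_0$\\
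4 & $\mathcal U$ surely & $v_0$ w.p.\ $\lambda'$, else $u_0$ & $v_0$ w.p.\ $\lambda'$, else $u_0$
\end{tabular}
\end{center}
At state 2, options $u_1$ and $v_1$ play $+1$ and all others play $-1$. The action $-1$ leads back to state 1. Otherwise the four states are visited in order.

Consider a pass through states 1 and 2 that begins with $u_0$ or $v_0$. For either option and either value of $\sigma_ix_i$, the loop is left with probability exactly $\lambda$. If it is not left, the option is unchanged. So the numbers of passes $\xi_1,\ldots,\xi_k$ are independent geometric variables. They are also independent of $x$ and of the options held on leaving the loops.

Suppose $\sigma_ix_i=1$. From $u_0$, the loop is left in $\mathcal U$ with conditional probability $\lambda^2/\lambda=\lambda$. The option after state 4 is then $u_0$ with overall probability $\lambda(1-\lambda')=\lambda'$. From $v_0$, the loop is always left in $\mathcal U$, and the option after state 4 is $v_0$ with probability $\lambda'$. So $u_0$ and $v_0$ are exchanged with probability $1-\lambda'$.

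Suppose $\sigma_ix_i=0$. The loop preserves the class. States 3 and 4 then change it with probability $\lambda'$ from $\mathcal U$, and with probability $\lambda(1-\lambda')=\lambda'$ from $\mathcal V$.

At the readout, options in $\mathcal U$ play $+1$ with probability $3/4$, and those in $\mathcal V$ with probability $1/4$. Hence
\[
\E[\ell|x,\xi]=\tfrac12(1-2\lambda')^k\chi_\sigma(x),\qquad (1-2\lambda')^k\ge1-2k\lambda=\tfrac12 .
\]
The readout time has mean $8k^2+2k+2$. Let $H$ be twice this number. By Markov's inequality, the readout occurs before time $H$ with probability at least $1/2$. The family has bias at least $1/4$ and size $O(k^2)$.

\subsection{At least two classes with failure}\label{app:fail}

Let $\zeta>0$, and let $\mathcal U$ be a smallest class, so that $|\mathcal U|\le K/2$. Put
\[
\gamma=\zeta|\mathcal U|/K\le\zeta/2,\qquad \rho=(1-\zeta)\gamma/2 .
\]
Let $k=jw$, and cut $x$ and $\sigma$ into $j$ blocks of $w$ bits. The start state selects an option in $\mathcal U$. For each block, the environment draws its value and passes through two states labeled by its index and value. Let $\chi\in\{\pm1\}$ be the parity of this block of $x$ with the corresponding block of $\sigma$. We track the probability $z$, given $x$, that the current option lies in $\mathcal U$.

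At the first state, the class $\mathcal U$ terminates surely, and $\pi_{hi}$ gives $\mathcal U$ mass $\gamma(1+\chi)$. An option outside $\mathcal U$ fails into $\mathcal U$ with probability $\gamma$. So $z$ becomes
\[
z'=z\gamma(1+\chi)+(1-z)\gamma=\gamma(1+\chi z).
\]
At the second state, every option terminates with probability $1/2$, and $\pi_{hi}$ gives $\mathcal U$ mass
\[
\theta_\chi=1-\gamma-(1-\zeta)\gamma(1+\chi/2).
\]
This lies in $[0,1]$, because $\gamma+\frac32(1-\zeta)\gamma\le\frac12+\frac3{16}$. Now $z'$ becomes
\[
z''=\tfrac12\big[(1-\zeta)z'+\gamma\big]+\tfrac12\theta_\chi=\tfrac12+\rho\chi\,(z-\tfrac12).
\]

The second state of the last block serves as the readout. There, options in $\mathcal U$ play $+1$ and the others play $-1$. Since $z=1$ initially, $\E[\ell|x]=\rho^j\chi_\sigma(x)$. The family has bias $\rho^j$, with $|\mathcal S|=2j2^w+2$ and $H=2j+2$.

Given a large $L$ with $L^{1/4}\ge1/\rho$, choose
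\[
w=\big\lfloor\tfrac12\log_2L\big\rfloor,\qquad j=\Big\lfloor\frac{\log L}{4\log(1/\rho)}\Big\rfloor\ge1 .
\]
Then $1/\eps=32\rho^{-2j}\le32\sqrt L$ and $|\mathcal S|=O(\sqrt L\log L)$. So the problem has size at most $L$, and
\begin{equation}\label{eq:dim}
k=\Theta\big(\log^2L/\log(1/\rho)\big).
\end{equation}

\subsection{Completing the proof}

\emph{Upper bounds.} We apply Theorem~\ref{thm:alg} in each case. Theorem~\ref{thm:obs}.1 covers the segmented problem and the three polynomial cells. For fixed $\zeta>0$, Theorem~\ref{thm:obs}.2 with $d=\lceil(K/\zeta)\log(12H^2/\eps)\rceil$ gives $L^{O(\log L)}$. Every expert is $(H,1,0)$-observable, which gives $\exp(O(L\log L))$ in the remaining cell.

For Part 3, use Theorem~\ref{thm:obs}.3 with the least $j$ such that $(3H)^K\zeta^{j/2}\le\eps/(12H^2)$. Then $j=O(1+\log L/\log(1/\zeta))$, and the running time is $L^{O(1+j)}$.

\medskip\noindent\emph{Lower bounds for $\zeta=0$.} If $\Km\le K-2$, the pattern has either at least three classes, or two classes with at least two options each. Appendix~\ref{app:three} or Appendix~\ref{app:two} gives a family of size $O(k^2)$. By Lemma~\ref{lem:red}, the SQ cost is $\exp(\Omega(\sqrt L))$. A polynomial-time learner would solve LPN in polynomial time, contradicting Assumption~\ref{as:lpn}.

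\medskip\noindent\emph{Lower bounds for $\zeta>0$.} If $\Km<K$, use Appendix~\ref{app:fail}. For fixed $\zeta$, \eqref{eq:dim} gives $k=\Theta(\log^2L)$, so the SQ cost is $L^{\Omega(\log L)}$. An LPN instance of any dimension $k'$ can be padded with irrelevant random bits to such a dimension, with $L=2^{O(\sqrt{k'})}$. A polynomial-time learner would again contradict Assumption~\ref{as:lpn}.

Finally, let $L^{-1/8}\le\zeta\le1/8$. Then $\zeta/(4K)\le\rho\le\zeta$. So $L^{1/4}\ge1/\rho$ for large $L$, and $\log(1/\rho)=\Theta(\log(1/\zeta))$ with constants depending only on $K$. Lemma~\ref{lem:red} and \eqref{eq:dim} give the lower bound of Part 3. \qed

\end{document}
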